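# Adaptive Safety-Critical Control with Uncertain Control-Input Matrices: A Sharp Computational Threshold under the Learning-with-Errors Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much control authority an adaptive safety filter needs in order to be computationally tractable. The setting is sampled-data control of a control-affine system with $m$ bounded inputs, $p$ unknown parameters entering linearly, a bounded adversarial disturbance, and a barrier function of relative degree one. Tractable means that the running time and the initial safety margin are polynomial in $p$, $2^m$ and the size of the prior uncertainty. With unlimited computation, it suffices that the true system satisfies the robust barrier condition with positive slack. For box-constrained inputs, a tractable randomized filter is safe with high probability if this condition holds for a disturbance three times as large. Assuming that learning with errors is subexponentially hard, we prove that the factor three cannot be lowered at any fixed sampling rate. If the sampling rate may grow polynomially and the barrier inequality may fail only polynomially often, then under the same assumption the exact factor for $\ell_r$-ball inputs, $2\le r\le\infty$, is $1+2^{1-1/r}$. A deterministic filter attains it.

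**Keywords:** Safety-critical control; Control barrier functions; Adaptive control; Loss of controllability; Computational complexity

## 1. Introduction

A control barrier function (CBF) turns a safety requirement into an affine constraint on the input, which a quadratic program (QP) can enforce [2]. Adaptive CBF (aCBF) methods extend this construction to unknown drift parameters [3, 4]. Uncertainty in the control-input matrix is harder, because the estimated model may have no safe input even when the true system has one. This is the safety version of the loss of controllability problem.

Adaptive control has two standard responses to that problem. One is to impose structure, such as a known sign of the input gain [5]. The other is to search through a family of candidate models or controllers [6, 7], whose size typically grows exponentially with the number of parameters.

Wang and Xu [1] take the first route. They obtain a singularity-free aCBF controller for unconstrained inputs when the input matrix is diagonal with known signs or has a definite symmetric part. Models with many parameters are one of their motivations. They leave weaker assumptions and a less conservative non-diagonal design to future work. Positivity conditions also appear in [8, 9], while the filter of [10] relies on a channel only once its sign is certified. Capone et al. [11] avoid such conditions by exploring when their filter is infeasible, under independent sub-Gaussian noise and without an adversarial disturbance. Informational limits of safe adaptation are studied in [12].

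This paper asks whether the structural assumptions and the exponential search can both be removed without adding conservatism. We measure conservatism by the factor by which the disturbance bound must be inflated in the CBF condition of the true system. Under a standard cryptographic assumption the answer is no, and the necessary factor can be computed exactly. Table 1 summarizes the results.

| Inflation factor | Input set | Result |
|---|---|---|
| $3$ | polytope | efficient randomized filter at a fixed sampling rate (Theorem 2) |
| $1+2^{1-1/r}$ | $\ell_r$ ball, $r\ge2$ | efficient deterministic filter at sampling rate $2^{O(m)}$ (Theorem 3) |
| $1$ | polytope | polynomial margin by exponential search (Proposition 1) |
| below $1+2^{1-1/r}$ | $\ell_r$ ball, $r\ge2$ | every efficient controller fails, under Assumption 3 (Theorem 4) |

*Table 1: Overview. All rows assume a positive additive slack. Bounds for polytopes also scale with the number of vertices.*

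The lower bound covers all efficient controllers, whether or not they estimate parameters or solve a QP. Computational obstructions are known for robust analysis and synthesis [13] and for reinforcement learning [14]. We are not aware of an earlier sharp computational threshold for adaptive safety.

Several ingredients are borrowed.

- Theorem 2 adapts the bandit perceptron of Beygelzimer et al. [15].
- Proposition 1 uses voting arguments as in [16] and polynomial lifting as in [15, 17]. Counting mistakes as a control guarantee follows [18].
- The encoding in Section 4 comes from the Merlin–Arthur protocol for inner products of Aaronson and Wigderson [19], which was used to create approximation gaps in [20].
- Lattice-based hardness of learning goes back to [21].

The main new results are the reduction in Theorem 4 and the controller in Theorem 3 that matches its constant.

Section 2 formulates the problem and states the main theorem. Section 3 constructs the controllers and Section 4 proves the lower bound. Section 5 gives examples and Section 6 concludes.

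## 2. Preliminaries & Problem Statement

### 2.1 Notation

Write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $h_x$ for the row gradient of $h$. For a convex body $U=-U\subset\mathbb R^m$, let $\|z\|_U=\max_{u\in U}z^\top u$. The exponent $r\in[2,\infty]$ is rational or infinite, and $1/r+1/r'=1$. Define
$$U_r=\Big\{u:\tfrac1m\textstyle\sum_i|u_i|^r\le1\Big\},\qquad U_\infty=[-1,1]^m .$$
Then $U_\infty\subset U_r\subset U_2$ and $\|z\|_{U_r}=m\big(\frac1m\sum_i|z_i|^{r'}\big)^{1/r'}$.

### 2.2 Control Barrier Function

Consider
$$\dot x=f(x)+f_\theta(x)+\big(g(x)+g_\theta(x)\big)u+w,\qquad u\in U,\tag{1}$$
where $U\subset\mathbb R^m$ is compact and convex, and $f_\theta,g_\theta$ are linear in the unknown $\theta\in\mathbb R^p$. The disturbance satisfies $\underline w(x)\le w\le\overline w(x)$. These bounds, the functions $f,g$, and the regressors are known and Lipschitz.

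The disturbance is measurable and may depend causally on the state and the applied input. It therefore covers the unmodeled term $f_u$ of [1] and approximation errors in the input matrix.

The safe set is $\mathscr C=\{h\ge0\}$, with $h$ continuously differentiable. Define
$$\mathscr M(x,u,\vartheta)=h_x\big(f+f_\vartheta+(g+g_\vartheta)u\big)+\sum_j\min\{h_{x,j}\underline w_j,\,h_{x,j}\overline w_j\},$$
$$W(x)=\sum_j|h_{x,j}|(\overline w_j-\underline w_j).$$
Then $\mathscr M(x,u,\theta)\le\dot h\le\mathscr M(x,u,\theta)+W(x)$. The function $\mathscr M$ is affine in $u$ and affine in $\vartheta$. Its gradient in $\vartheta$ is a known vector $\phi(x,u)$.

As usual in aCBF design, a layer $0\le h\le\rho$ is reserved for adaptation. For $\gamma\ge0$, put
$$\alpha(x)=\gamma\max\{h(x)-\rho,0\},\qquad\Psi=\mathscr M+\alpha .$$
The state is sampled with period $\tau$, where $1/\tau\in\mathbb N$ and $\gamma\tau\le1$. The input $u^k$ is held during step $k$, which is the interval $[k\tau,(k+1)\tau)$. Write $x^k=x(k\tau)$, $\Psi_k=\Psi(x^k,\cdot,\cdot)$, $W_k=W(x^k)$, and
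$$y_k=\frac{h(x^{k+1})-h(x^k)}{\tau}+\alpha(x^k).$$
Step $k$ is a *violation* if $y_k<0$.

### 2.3 Problem Formulation

**Assumption 1.** There are a known $\theta^0$ and known $\bar\mu,R,B,L>0$ such that:

(i) $\|\theta-\theta^0\|\le\bar\mu$;

(ii) $\|\phi\|\le R$, $|\mathscr M(\cdot,\cdot,\theta)|\le B$ and $W\le B$ on $\mathscr C\times U$;

(iii) along solutions in $\mathscr C$, for each fixed $v\in U$, both $\mathscr M(x(t),v,\theta)$ and $\mathscr M(x(t),v,\theta)+W(x(t))$ are $L$-Lipschitz in $t$.

**Assumption 2.** For known $\sigma\ge0$ and $\epsilon>0$,
$$\max_{u\in U}\Psi(x,u,\theta)\ge\sigma W(x)+5\epsilon,\qquad x\in\mathscr C .$$

**Remark 1.** Assumption 2 concerns only the true parameter and imposes no sign, rank or excitation condition. For symmetric disturbance bounds, it is the robust CBF condition, with slack $5\epsilon$, for a disturbance enlarged by the factor $1+2\sigma$.

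If $L\tau\le\epsilon$ and the state stays in $\mathscr C$ during step $k$, integrating $\dot h$ gives
$$\Psi_k(u^k,\theta)-\epsilon\le y_k\le\Psi_k(u^k,\theta)+W_k+\epsilon.\tag{2}$$

**Lemma 1.** *Suppose that Assumption 1 holds and*
$$h(x(0))\ge\rho>(N+1)B\tau.\tag{3}$$
*If at most $N$ of the steps completed before the state first leaves $\mathscr C$ are violations, then $h(x(t))>0$ for all $t\ge0$.*

*Proof.* Since $\gamma\tau\le1$, the quantity $\min\{h(x^k),\rho\}$ does not decrease over a step with $y_k\ge0$. It decreases by at most $B\tau$ over any other step in $\mathscr C$. If $h$ first vanished at a time in $(k\tau,(k+1)\tau]$, we would have $h(x^k)\ge\rho-NB\tau>B\tau$. This contradicts $\dot h\ge-B$. ∎

We treat $r,\sigma,\epsilon,\gamma,B,L$ as constants. A quantity is *polynomial* if it is bounded by a polynomial in $p$, $2^m$ and $\bar\mu R$. Example 3 shows why exponential dependence on $m$ must be allowed.

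A *controller* is a probabilistic Turing machine. It receives a description from which the known functions can be evaluated efficiently, reads the samples to any precision it chooses, and outputs $u^k\in U$. It is *efficient* if, on every sequence of samples, step $k$ takes time polynomial in $p$, $2^m$, $\bar\mu R$, $k$ and the length of the description. A guarantee holds *from margin $H$* if it holds whenever $h(x(0))\ge\rho\ge H$.

**Problem 1.** For which $\sigma$ is there, for all values of $\epsilon,\gamma,B,L$, an efficient controller that meets the following requirements? They must be met with probability at least $1/2$, for every disturbance and every system satisfying Assumptions 1 and 2.

- **(P1)** The sampling period is constant, and the system is safe from a polynomial margin.
- **(P2)** The sampling rate $1/\tau$ is polynomial. From a polynomial margin, the system is safe and has polynomially many violations over the infinite horizon.

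The lower bound uses the learning with errors (LWE) problem [22]. For an integer $d$, let $q$ be the least prime with $q\ge d^4$, and draw a secret $s\in\mathbb F_q^{d\times d}$ uniformly. An LWE sample is a pair $(a,\langle s,a\rangle+e)$. Here $a\in\mathbb F_q^{d\times d}$ is uniform, and $e$ is a centered Gaussian of standard deviation $d^2$, rounded to the nearest integer. Samples are independent given $s$.

**Assumption 3.** For every probabilistic algorithm running in time $2^{O(d\log d)}$, the acceptance probabilities on LWE samples and on uniform pairs differ by $o(1)$ as $d\to\infty$.

The LWE dimension is $d^2$, and the attacks analyzed in [23] take time exponential in it. Assumption 3 asks for much less than that.

**Theorem 1.** *Suppose that Assumption 3 holds. Then:*

*(i) for $U=[-1,1]^m$, (P1) is solvable if and only if $\sigma\ge1$;*

*(ii) for $U=U_r$, (P2) is solvable if and only if $\sigma\ge2^{-1/r}$.*

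*The "if" parts do not need Assumption 3. If efficiency is not required, both problems are solvable for every $\sigma\ge0$.*

## 3. aCBF-Based Safe Control Design

Throughout this section $U=\operatorname{conv}V$ with $V$ finite, and $M=(\bar\mu R/\epsilon)^2$. Lemma 4 in the Appendix reduces $U_r$ to this case. By Lemma 1, the proofs only need to count steps completed before the state first leaves $\mathscr C$.

### 3.1 Design with Random Probing

Start from $\hat\theta^0=\theta^0$ and define the estimated admissible set
$$K_k=\{u\in U:\Psi_k(u,\hat\theta^k)\ge2\epsilon\}.$$
If $K_k\ne\emptyset$, the step is *regular* and any $u^k\in K_k$ is applied. For example, one may project a nominal input onto $K_k$ by the usual QP. Otherwise the step is *singular* and $u^k$ is drawn uniformly from $V$. The adaptive law is
$$\hat\theta^{k+1}=\hat\theta^k+\frac{\epsilon\,\iota_k}{R^2}\phi(x^k,u^k),\qquad
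\iota_k=\begin{cases}-1,&\text{regular and }y_k<0,\\+1,&\text{singular and }y_k\ge W_k+4\epsilon,\\0,&\text{otherwise.}\end{cases}\tag{4}$$

**Theorem 2.** *Consider system (1) with the controller above, and let $\delta\in(0,1)$. Suppose that*

*(i) Assumptions 1 and 2 hold with $\sigma\ge1$;*

*(ii) $L\tau\le\epsilon$;*

*(iii) inequality (3) holds with $N=2|V|\big(M+\log(1/\delta)\big)$.*

*Then, with probability at least $1-\delta$, the system is safe for all time and at most $N$ steps are singular or violations.*

*Proof.* If $\iota_k=-1$, then $\Psi_k(u^k,\theta)<\epsilon$ by (2), while $\Psi_k(u^k,\hat\theta^k)\ge2\epsilon$. If $\iota_k=1$, then $\Psi_k(u^k,\theta)\ge3\epsilon$, while $\Psi_k(u^k,\hat\theta^k)<2\epsilon$. In both cases $\iota_k\phi^\top(\theta-\hat\theta^k)>\epsilon$, so
$$\|\theta-\hat\theta^{k+1}\|^2\le\|\theta-\hat\theta^k\|^2-\epsilon^2/R^2.\tag{5}$$
Hence there are at most $M$ updates.

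At a singular step, fix a maximizer $v^k\in V$ of $\Psi_k(\cdot,\theta)$ before the draw. If $u^k=v^k$, then Assumption 2 and (2) give $y_k\ge W_k+4\epsilon$, so an update occurs.

Let $X$ count the singular steps so far, and let $Y$ count those with $u^k=v^k$. The process
$$Z=e^{-Y}\Big(1-\frac{1-e^{-1}}{|V|}\Big)^{-X}\ \ge\ \exp\Big(\frac X{2|V|}-Y\Big)$$
is a nonnegative martingale starting at $1$. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$. On that event $X\le2|V|(Y+\log(1/\delta))$.

The regular violations number at most $M-Y$, so the total is at most $N$. Lemma 1 gives safety. ∎

**Remark 2.** Suppose that $\mathscr C$ is compact and $\max_u\mathscr M(x,u,\theta)>\sigma W(x)$ on $\{h=0\}$. By continuity, Assumption 2 then holds for small $\epsilon,\rho$ and large $\gamma$. Since $N$ does not depend on $\tau$, every initial state with $h>0$ is covered by a short enough sampling period.

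### 3.2 Deterministic Design Using the Input Geometry

Faster sampling allows all of $V$ to be tested at nearly the same state. The required slack then depends on the shape of $U$. For $U=-U$, define
$$J(U)=\sup\mathbb E\|z-\mathbb Ez\|_U,$$
where $z$ ranges over finitely supported random vectors whose values are pairwise within distance $1$ in $\|\cdot\|_U$. This is an averaged form of Jung's constant. Clearly $J(U)\le1$, and Lemma 3 shows that $J(U_r)\le2^{-1/r}$.

Regular steps are treated as in (4). If $K_k=\emptyset$, the controller performs a *sweep*.

1. Apply each $v\in V$ for one step. Let $y(v)$ be the difference quotient of $h$ over that step, plus $\alpha(x^k)$.
2. Let $\mathscr F$ be the set of affine functions $F:\mathbb R^m\to\mathbb R$ with
$$y(v)-W_k-\epsilon\le F(v)\le y(v)+\epsilon\quad(v\in V),\qquad\max_{v\in V}F(v)\ge\sigma W_k+5\epsilon.\tag{6}$$
3. Find $u^\dagger\in U$ with $F(u^\dagger)\ge3\epsilon$ for all $F\in\mathscr F$, and add $\epsilon\phi(x^k,u^\dagger)/R^2$ to the estimate.

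**Theorem 3.** *Consider system (1) with the sweeping controller. Suppose that*

*(i) $V=-V$ spans $\mathbb R^m$, and Assumptions 1 and 2 hold with $\sigma\ge J(U)$;*

*(ii) $L|V|\tau\le\epsilon$;*

*(iii) inequality (3) holds with $N=|V|(M+1)$.*

*Then $u^\dagger$ always exists and can be found by linear programs of size polynomial in $|V|$. The system is safe for all time, and at most $N$ steps are violations or belong to sweeps.*

*Proof.* By (ii) and Assumptions 1 and 2, the true function $\Psi_k(\cdot,\theta)$ belongs to $\mathscr F$.

Write $F(u)=F(0)+z_F^\top u$. Two members $F,F'$ of $\mathscr F$ differ by at most $W_k+2\epsilon$ at both $v$ and $-v$. Therefore
$$\|z_F-z_{F'}\|_U\le W_k+2\epsilon .$$
Any element of $\operatorname{conv}\mathscr F$ is the mean $\bar F=\mathbb EF$ of a finitely supported random member of $\mathscr F$. It satisfies
$$\begin{aligned}\max_U\bar F&=\mathbb EF(0)+\|\mathbb Ez_F\|_U\\&\ge\mathbb E\big[F(0)+\|z_F\|_U\big]-\mathbb E\|z_F-\mathbb Ez_F\|_U\\&\ge\sigma W_k+5\epsilon-J(U)(W_k+2\epsilon)\ \ge\ 3\epsilon .\end{aligned}$$
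The minimax theorem on the compact convex sets $U$ and $\operatorname{conv}\mathscr F$ now yields $u^\dagger$.

The set $\mathscr F$ is a union of at most $|V|$ polytopes, one for each choice of $v$ in the last condition of (6). Dualizing the requirement $\min F(u^\dagger)\ge3\epsilon$ over each nonempty polytope gives a linear program for $u^\dagger$.

We have $\Psi_k(u^\dagger,\theta)\ge3\epsilon$, and $\Psi_k(u^\dagger,\hat\theta^k)<2\epsilon$ because $K_k=\emptyset$. Each completed sweep therefore produces the decrease (5), as does each regular violation. There are at most $M$ such events and at most one unfinished sweep. Lemma 1 completes the proof. ∎

### 3.3 Design with Arbitrarily Small Slack

The next result shows that any obstruction below the threshold must be computational.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold with $\sigma=0$, and $L\tau\le\epsilon$. There are deterministic controllers that are safe under (3) and have at most $N$ violations, where*

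*(i) $N=|V|\,p\log(1+2\bar\mu R/\epsilon)$, with no bound on the running time; or*

*(ii) $N=4(2\bar\psi^2)^D$, with $O(|V|D(p+1)^D)$ operations per step besides evaluating the known functions. Here $\bar\psi=3+2\bar\mu R/B$ and $D=\lceil\log(2|V|)/\log\frac{B+5\epsilon}{B+\epsilon}\rceil$.*

*Proof.* (i) Take an $(\epsilon/R)$-net of the prior ball with at most $(1+2\bar\mu R/\epsilon)^p$ candidates. At step $k$, each surviving candidate $\vartheta$ votes for one $v\in V$ with $\Psi_k(v,\vartheta)\ge2\epsilon$. Candidates without such a $v$ are discarded. Apply the input with the most votes, and discard its voters if $y_k<0$.

The candidate nearest to $\theta$ can always vote, by Assumption 2. If its choice is applied, then $\Psi_k(u^k,\theta)\ge\epsilon$, so $y_k\ge0$. It is therefore never discarded. Each violation removes at least a fraction $1/|V|$ of the survivors, which gives the bound.

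(ii) Put
$$\omega=\Big(1,\frac{\theta-\theta^0}{\bar\mu}\Big),\qquad\psi_k(v)=\frac{\big(\Psi_k(v,\theta^0)+B,\ \bar\mu\phi(x^k,v)\big)}{B+\epsilon}.$$
Then $\omega^\top\psi_k(v)=(\Psi_k(v,\theta)+B)/(B+\epsilon)\ge0$. Keep a tensor $\hat\Omega$, initially zero, and apply a $u^k\in V$ that maximizes $\langle\hat\Omega,\psi_k(v)^{\otimes D}\rangle$. After a violation, add to $\hat\Omega$ the tensor
$$\Delta=\frac1{|V|}\sum_{v\in V}\psi_k(v)^{\otimes D}-\psi_k(u^k)^{\otimes D}.$$
The choice of $u^k$ gives $\langle\hat\Omega,\Delta\rangle\le0$.

At a violation, $\omega^\top\psi_k(u^k)<1$ by (2), while $(\omega^\top\psi_k(v))^D\ge2|V|$ for some $v$ by Assumption 2. Thus $\langle\omega^{\otimes D},\Delta\rangle\ge1$. A violation also forces $\alpha(x^k)<B$, so $\|\psi_k(v)\|\le\bar\psi$ and $\|\Delta\|\le2\bar\psi^D$.

After $j$ violations we therefore have
$$j\le\langle\omega^{\otimes D},\hat\Omega\rangle\le2^{D/2}\cdot2\bar\psi^D\sqrt j,$$
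which gives $j\le N$. In both cases Lemma 1 gives safety. ∎

## 4. Computational Lower Bound

We construct many candidates for the gain from $u$ to $\dot h$. Each candidate gives ample authority, but no input is useful for more than a few of them. They are also close enough for the disturbance to conceal their differences. Finding a useful input will then amount to predicting an LWE label.

### 4.1 Encoding LWE in the Control-Input Matrix

Fix $r$ and $0\le\sigma<2^{-1/r}$. Choose a rational $\kappa\in(\sigma,2^{-1/r})$. Then choose $\beta$, with $1/\beta\in\mathbb N$, so small that
$$\kappa-\beta>\sigma,\qquad2^{1/r}\kappa(1+\beta)\le1-2\beta.\tag{7}$$
Put
$$\xi=\beta^2/16,\quad\ell=2d/\xi,\quad\ell'=\lceil2\xi^{-2}\log(4q)\rceil,\quad m=\ell\ell',\quad p=2^m .$$
Thus $m=\Theta(d\log d)$. Take $d$ large enough that $\ell\le q$.

There is a map $\operatorname{enc}:\mathbb F_q\to\{\pm1\}^{\ell'}$ whose values at distinct arguments have inner products at most $\xi\ell'$ in absolute value. Indeed, by Hoeffding's inequality, a random word fails this test against a given word with probability at most $1/(2q)$. The $q$ words can therefore be chosen greedily in time polynomial in $p$. In particular $q\le2^{\ell'}$.

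Let $\mathscr Q$ be the set of polynomials over $\mathbb F_q$ of degree less than $2d$, so that $|\mathscr Q|=q^{2d}\le p$. For $Q\in\mathscr Q$, define
$$z_Q=\frac\kappa m\big(\operatorname{enc}(Q(1)),\dots,\operatorname{enc}(Q(\ell))\big)\in\mathbb R^m,\qquad\operatorname{val}(Q)=\sum_{i=1}^dQ(i)\in\mathbb F_q .$$

**Lemma 2.** *The following hold.*

*(i) $\|z_Q\|_{U_r}=\kappa$ and $\|z_Q-z_{Q'}\|_{U_r}\le1-\beta$ for all $Q,Q'\in\mathscr Q$.*

*(ii) For $u\in U_r$, the list $\mathscr L(u)=\{Q:z_Q^\top u>\beta/2\}$ has at most $8/\beta^2$ elements.*

*(iii) There are vectors $\theta(s)\in\{0,1\}^p$ and matrices $\Phi(a)\in\mathbb R^{m\times p}$ such that, for all $s,a$, we have $\Phi(a)\theta(s)=z_P$ for some $P\in\mathscr Q$ with $\operatorname{val}(P)=\langle s,a\rangle$. Moreover, $\|\theta(s)\|=\sqrt\ell$, $\|\Phi(a)^\top u\|\le\sqrt{p/\ell}$ on $U_r$, and $\Phi(a)$ is computable from $a$ in time polynomial in $p$.*

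*Proof.* Let $C_Q=(m/\kappa)z_Q\in\{\pm1\}^m$. Distinct polynomials agree at fewer than $2d=\xi\ell$ points. Hence
$$|C_Q^\top C_{Q'}|\le2\xi m\qquad(Q\ne Q').\tag{8}$$

(i) The first claim follows from the formula for $\|\cdot\|_{U_r}$. By (8), two words differ in at most a fraction $(1+2\xi)/2$ of their entries. Therefore, by (7),
$$\|z_Q-z_{Q'}\|_{U_r}\le2\kappa\Big(\frac{1+2\xi}2\Big)^{1/r'}\le2^{1/r}\kappa(1+2\xi)\le1-\beta .$$

(ii) Suppose that $\Lambda=|\mathscr L(u)|>0$. Since $\|u\|\le\sqrt m$ and $\kappa\le1$, the Cauchy–Schwarz inequality and (8) give
$$\frac{\Lambda\beta}2<\frac1{\sqrt m}\Big\|\sum_{Q\in\mathscr L(u)}C_Q\Big\|\le\sqrt{\Lambda+2\xi\Lambda^2}.$$
Thus $\beta^2/4<1/\Lambda+\beta^2/8$.

(iii) Let $\tilde s,\tilde a:\mathbb F_q\to\mathbb F_q^d$ be the polynomial curves of degree less than $d$ whose values at $i\in[d]$ are the $i$-th rows of $s$ and $a$. Then $P=\tilde s^\top\tilde a$ lies in $\mathscr Q$, and $\operatorname{val}(P)=\langle s,a\rangle$.

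Index $\ell q^d\le p$ coordinates by the pairs $(\zeta,v)\in[\ell]\times\mathbb F_q^d$, and pad both objects with zeros elsewhere. Set $\theta(s)_{\zeta,v}=1$ if $v=\tilde s(\zeta)$, and $0$ otherwise. Let column $(\zeta,v)$ of $\Phi(a)$ equal $\frac\kappa m\operatorname{enc}(v^\top\tilde a(\zeta))$ in the $\zeta$-th block of $\ell'$ rows, and zero in the other blocks.

Then $\Phi(a)\theta(s)=z_P$, and $\theta(s)$ has exactly $\ell$ ones. Each entry of $\Phi(a)^\top u$ has absolute value at most $\sqrt{\ell'}\|u\|/m\le1/\sqrt\ell$. ∎

### 4.2 Hard Systems

Let $H$ be a positive integer, and put $S=2H+2$ and $T=6/\beta$. Divide $[0,S(T+2)]$ into $S$ *stages* of length $T+2$. In each stage, let $\chi$ rise linearly from $0$ to $1$ in unit time, equal $1$ on a *plateau* of length $T$, and fall linearly to $0$ in unit time. Set $\chi=0$ elsewhere.

Given $s$ and $a_1,\dots,a_S$, consider the planar system
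$$\dot x_1=1,\qquad\dot x_2=\big(1-\chi(x_1)\big)\kappa-\beta+\chi(x_1)\big(\Phi(a_j)\theta\big)^\top u+w,\tag{9}$$
where $j$ is the stage containing $x_1$, $u\in U_r$ and $w\in[0,1]$. Take $h=x_2$, $\gamma=0$, $\rho=H$, $x(0)=(0,H)$, $\theta^0=0$ and $\theta=\theta(s)$. The controller knows the construction and all the $a_j$ in advance.

By Lemma 2 and (7), Assumption 1 holds with $B=W=1$, $L=2$ and $\bar\mu R=\sqrt p$. At every state, $\max_u\mathscr M(x,u,\theta)=\kappa-\beta$. Hence Assumption 2 holds with $\epsilon=(\kappa-\beta-\sigma)/5$, which does not depend on $d$ or $H$.

**Theorem 4.** *Let $0\le\sigma<2^{-1/r}$ and let $H=p^c$ for a fixed integer $c\ge1$. Suppose that Assumption 3 holds. For every efficient controller, each of the following statements holds for some system (9) and some disturbance, with probability $1-o(1)$ as $d\to\infty$:*

*(i) if $\tau$ does not depend on $d$, the state leaves $\mathscr C$;*

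*(ii) if $\tau\ge p^{-c}$, there are more than $p^c$ violations.*

*Proof.* We turn the controller into a test for LWE. The test receives pairs $(a_j,b_j)$, $j\in[S]$, and gives the controller the known data of (9). It then produces measurements without knowing $s$.

*The simulation.* Put $E=2d^3+1$. In stage $j$, call an input $u$ a *hit* if some $Q\in\mathscr L(u)$ satisfies $b_j-\operatorname{val}(Q)\in[-E,E]$ modulo $q$. Define
$$\eta_k=\begin{cases}\beta/2,&\text{if step }k\text{ lies on a plateau and }u^k\text{ is not a hit},\\\max_{Q\in\mathscr Q}z_Q^\top u^k,&\text{otherwise}.\end{cases}$$
During step $k$, integrate
$$\dot x_1=1,\qquad\dot x_2=(1-\chi)\kappa-\beta+\chi\eta_k.\tag{10}$$
The test accepts if the failure in (i), respectively (ii), is seen in the samples by the end of stage $S$.

Since $|\mathscr Q|\le p$, the lists and maxima can be computed by enumeration. There are $S(T+2)/\tau$ steps, and all numbers are rationals of polynomial length. The test therefore runs in time $p^{O(1)}=2^{O(d\log d)}$.

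*Uniform pairs.* Condition on all the $a_i$, on the controller's random bits, and on $b_1,\dots,b_{j-1}$. The trajectory up to the start of the $j$-th plateau is then fixed, and $b_j$ is still uniform. By Lemma 2(ii), any fixed input is a hit with probability at most
$$\frac8{\beta^2}\cdot\frac{2E+1}q\le\frac{56}{\beta^2d}.\tag{11}$$

For (i), consider the $T/\tau$ inputs that the controller would produce if every answer on this plateau were $\eta_k=\beta/2$. They do not depend on $b_j$. If the actual run has a hit on the plateau, its first hit is one of these inputs. By (11), this has probability $O(1/d)$.

We always have $\dot x_2\le1$ in (10), and $\dot x_2=-\beta/2$ on a plateau without hits. A stage without a plateau hit therefore changes $x_2$ by at most $2-T\beta/2=-1$. Any other stage changes it by at most $T+2$. If $X$ stages have a plateau hit, the final value of $x_2$ is at most
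$$H-S+(T+3)X .$$
Since $\mathbb EX=O(S/d)$, Markov's inequality gives $(T+3)X\le S/2$ with probability $1-O(1/d)$. In that case the final value is at most $-1$.

For (ii), apply (11) only to the first input of each plateau. If that input is not a hit, its step is a violation. By Markov's inequality, there are at least $S/2>H$ violations with probability $1-O(1/d)$, whatever the value of $\tau$.

In both cases the test accepts uniform pairs with probability $1-o(1)$.

*LWE samples.* By Assumption 3, the test also accepts LWE samples with probability $1-o(1)$. The Gaussian tail bound gives $|e_j|\le E$ for all $j$, except with probability $2Se^{-2d^2}=o(1)$.

Suppose that all the errors satisfy this bound, and write $\Phi(a_j)\theta(s)=z_{P_j}$ as in Lemma 2(iii). Then (10) is exactly (9) with
$$w=\chi(x_1)\big(\eta_k-z_{P_j}^\top u^k\big).\tag{12}$$
We check that $0\le w\le1-\beta$.

- If $\eta_k$ is the maximum over $\mathscr Q$, this follows from Lemma 2(i).
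- Otherwise $\eta_k=\beta/2$ and $u^k$ is not a hit. Since $b_j-\operatorname{val}(P_j)=e_j\in[-E,E]$, we must have $P_j\notin\mathscr L(u^k)$. Hence $-\kappa\le z_{P_j}^\top u^k\le\beta/2$, and so $0\le w\le\kappa+\beta/2\le1-\beta$.

The simulated run is thus a true closed-loop run under an admissible disturbance. By averaging, some fixed choice of $s$, the $a_j$ and errors $|e_j|\le E$ makes the controller fail with probability $1-o(1)$ over its own random bits. ∎

**Remark 3.** The disturbance (12) is a fixed function of $(x_1,u)$. Its dependence on $u$ is needed only for randomized controllers. Against a deterministic controller it is a fixed time signal, whose integral over each step lies in $[0,(1-\beta)\tau]$. On each step, replace it by a trapezoid that has the same integral, has height at most $1$, and vanishes at the endpoints. This changes no sample. The disturbance then becomes a function $f_u(x_1)$ as in [1], with Lipschitz constant at most $1/(\beta\tau)$.

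**Remark 4.** The reduction works for every $H\le2^{d^2}$, and its running time is polynomial in $p$, $H$, $1/\tau$ and the controller's running time. Suppose that distinguishing LWE samples with constant advantage needs time $2^{\Omega(d^2)}$. Then, at fixed $\tau$, either the margin or the running time must be $2^{\Omega(d^2)}=p^{\Omega(m/\log^2m)}$. Proposition 1(ii) achieves $p^{O(m)}$ for both on these systems. Its exponent is therefore optimal up to a factor $O(\log^2m)$ under this stronger assumption.

### 4.3 Proof of Theorem 1

Theorem 2 with $V=\{\pm1\}^m$ solves (P1) for $\sigma\ge1$. Theorem 3 and Lemma 4 solve (P2) for $\sigma\ge2^{-1/r}$. Proposition 1(i) and Lemma 4 solve both problems for $\sigma\ge0$ when efficiency is not required.

The first two controllers are efficient in the bit model. Round the measurements and the known coefficients to polynomially many bits, with $y_k$ rounded down. Inequalities (2) and (6) and Assumption 2 remain valid for the rounded data after $\epsilon$, $\tau$ and $R$ are changed by constant factors. If regular steps use inputs from $V$, all numbers have polynomial length.

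Conversely, suppose that an efficient controller solves (P1) or (P2) below the stated threshold. On the systems (9) we have $2^m=p$ and $\bar\mu R=\sqrt p$. Its margin, and in case (P2) its sampling rate and violation bound, are therefore at most $p^c$ for some $c$ and all large $p$. Theorem 4 with this $c$ gives a contradiction. ∎

## 5. Examples

The following examples are analytical.

**Example 1 (actuator size).** Take $r=\infty$, $\sigma=0$, $\kappa=1/2$, $\beta\le1/5$ and $c=3$, and fix $\tau\le\beta/10$. Restrict the inputs of (9) to $[-4\beta,4\beta]^m$. Then
$$\max_u\mathscr M=(1-\chi)/2-\beta+2\beta\chi\ge\beta .$$
By Proposition 1(i), these small inputs keep the system safe from a margin $O(p^2\log p)$. Under Assumption 3, no efficient controller is safe from margin $p^3$ even with inputs in $[-1,1]^m$. Since $\beta$ is arbitrary, efficiency can increase the necessary actuator size by any constant factor.

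**Example 2 (positive definite input matrix).** Take $r=\infty$. Add to (9) an input $u_0\in[-1,1]$, a term $u_0-1$ in $\dot x_2$, and states $\dot x_{2+i}=u_i$ for $i\in[m]$. The actuated states now have the square input matrix
$$G=\begin{pmatrix}1&\chi z_{P_j}^\top\\0&I\end{pmatrix},\qquad\|G-I\|\le1/\sqrt m .$$
Assumption 2 is unchanged, and Assumption 1 holds with $B=3$. The test can simulate the new states, and the new term is known and nonpositive, so the proof of Theorem 4 still applies. With bounded inputs, positive definiteness of $G+G^\top$, the condition used in [1], therefore does not lower the threshold.

**Example 3 (dependence on the number of inputs).** This is a needle-in-a-haystack argument of the kind used in [24]. Let
$$\dot x=-1+\frac\kappa m\theta^\top u+w,\qquad h=x,$$
with $\theta\in\{\pm1\}^m$, $u\in U_r$, $w\in[0,1]$, $\gamma=0$ and any $\kappa>1$. Assumption 2 holds for every $\sigma<\kappa-1$.

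Draw $\theta$ uniformly. While $|\frac\kappa m\theta^\top u^k|\le\frac12$, the disturbance can force $\dot x=-\frac12$, and the measurements do not depend on $\theta$. By Hoeffding's inequality, a fixed input breaks this condition with probability at most $2e^{-m/(8\kappa^2)}$. Hence, for any controller, $\dot x=-\frac12$ during the first $\lfloor e^{m/(8\kappa^2)}/6\rfloor$ steps with probability at least $2/3$. The number of violations, and the margin at fixed $\tau$, must be exponential in $m$ regardless of computing power.

## 6. Conclusion

Under subexponential hardness of LWE, loss of controllability has an exact computational price. Exhaustive adaptation needs essentially no more authority than a known-model robust filter. Efficient adaptation with box inputs needs enough authority for three times the disturbance. In the finite-violation problem (P2), the factor for $\ell_r$ balls is $1+2^{1-1/r}$, which equals $1+\sqrt2$ for the Euclidean ball.

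The lower bound is a worst-case, asymptotic statement about specially constructed regressors and adversarial disturbances. It proves loss of safety at fixed sampling rates. At polynomially growing rates it proves only that violations cannot be polynomially bounded. For $r<\infty$, the results place the threshold for (P1) in $[2^{-1/r},1]$, and its exact value remains open.

## Appendices

The following interpolation argument is classical; see [25].

**Lemma 3.** *$J(U_r)\le2^{-1/r}$ for $r\in[2,\infty]$.*

*Proof.* On a finite probability space, define
$$(\mathcal TF)(\omega)=\tfrac12\mathbb E_{\omega'}\big[F(\omega,\omega')-F(\omega',\omega)\big].$$
This operator has norm at most $1$ on $L^1$. Its adjoint maps $G$ to $\frac12(G(\omega)-G(\omega'))$, so its norm on $L^2$ is at most $2^{-1/2}$. By the Riesz–Thorin theorem, its norm on $L^{r'}$ is at most $2^{-1/r}$.

Apply this to $F=z_i(\omega)-z_i(\omega')$, for which $\mathcal TF=z_i-\mathbb Ez_i$, and sum over $i$. With $z'$ an independent copy of $z$, this gives
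$$\mathbb E\|z-\mathbb Ez\|_{U_r}^{r'}\le2^{-r'/r}\,\mathbb E\|z-z'\|_{U_r}^{r'}\le2^{-r'/r}.$$
Jensen's inequality completes the proof. ∎

**Lemma 4.** *Suppose that Assumptions 1 and 2 hold for $U_r$. Fix a rational $\nu$ with $0<\nu\le\min\{\frac12,\frac\epsilon{2B}\}$, and let $V=U_r\cap\nu\mathbb Z^m$ and $U'=\operatorname{conv}V$. Then $V$ is symmetric, spans $\mathbb R^m$, and has $2^{O(m)}$ elements. Moreover, $J(U')\le2^{-1/r}+2\nu$, and Assumption 2 holds for $U'$ with $\sigma+2\nu$ and $\epsilon/2$ in place of $\sigma$ and $\epsilon$.*

*Proof.* Symmetry and spanning are clear. Since $V\subset U_2$,
$$|V|\le e^{m/\nu^2}\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^m=2^{O(m)}.$$
Rounding the entries of $u\in U_r$ toward zero gives a point $v\in V$ with $u-v\in\nu U_\infty\subset\nu U_r$. Hence
$$(1-\nu)\|z\|_{U_r}\le\|z\|_{U'}\le\|z\|_{U_r}.$$
By Lemma 3, $J(U')\le J(U_r)/(1-\nu)\le2^{-1/r}+2\nu$.

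The coefficient $z$ of $u$ in $\mathscr M(x,u,\theta)$ satisfies $\|z\|_{U_r}\le B$, because $|\mathscr M|\le B$ at both $u$ and $-u$. Using $W\le B$ and $3\nu B\le\frac32\epsilon$, we obtain
$$\max_{U'}\Psi\ge\sigma W+5\epsilon-\nu B\ge(\sigma+2\nu)W+\tfrac52\epsilon .$$
∎
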